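# Asymptotically optimal offline stages for affine parametric optimization problems with varying targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how many high-fidelity solves an offline stage needs in order to serve, without further solves, every attainable target of a parametric least-squares problem. We consider coercive variational problems that depend affinely on $d\ge2$ stably identifiable parameters. Methods are deterministic and access the operator as a black box, and the worst case is taken over all forms with joint numerical range in a given convex set. Snapshots of the state, of the adjoint for one fixed target, and of their sensitivities require asymptotically $\Gamma\log^d(1/\varepsilon)$ solves to locate the optimal parameter within $\varepsilon$, where $\Gamma$ is a Monge–Ampère capacity. The optimal number is smaller by the exact asymptotic factor $(1+d^{-1/(d-1)})^{d-1}$. It is attained by a reduced basis method with $d$ target-independent adjoint problems. We also find the exact constant for targets within distance of order $\varepsilon^\theta$ of the attainable set.

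## 1 Introduction

In design and identification, one state equation is often fitted to many targets. Reduced basis (RB) methods suit this situation because their expensive solves are made once, offline. We consider the problem

$$\min_{\mu\in\mathcal P}J(\mu)=\tfrac12\|Cu(\mu)-z_d\|_Z^2\quad\text{s.t.}\quad a(u(\mu),v;\mu)=f(v;\mu)\quad\forall v\in X,\tag{1}$$

where $\mathcal P\subset\mathbb R^d$ and the target $z_d$ is revealed only online.

Manzoni and Pagani [15] compare three offline stages for (1): state and adjoint with two samplings, state and adjoint with one sampling, and the state with its $d$ sensitivities. Their tests use *attainable* targets $z_d=Cu(\mu_{target})$, and they point out that the offline stage can be reused when the target changes. The adjoint, however, depends on the target. This raises the following question: *what should an offline stage compute, and how much, if it has to serve all attainable targets?*

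For a fixed target, bounds on the optimal parameter are given in [9, 15], and spaces are enriched along the optimization path in [12, 13]. Target-independent dual spaces are built in [8] from one adjoint per detector, and in [21] from the whole observation operator; they rely on the quadratic effect of primal–dual methods [19]. For affine problems, the widths of the solution manifold decay at least like $\exp(-cn^{1/d})$, see [2, 18], which leads to $O(\log^d(1/\varepsilon))$ snapshots. These results do not say whether adjoints repay their offline cost, since this depends on the constant hidden in the $O$. We know of no earlier sharp constant or matching lower bound for this question.

For the class of problems and the deterministic black-box model of Sect. 2, in this work:

1. we show that $d$ *tangential adjoints* give a quadratic effect on the optimal parameter for all attainable targets, whatever the dimension of $Z$;
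2. we construct an RB method with two samplings of different sizes, and prove that no method uses asymptotically fewer solves;
3. we determine how the gain disappears as the targets move away from the attainable set;
4. we prove that snapshots of the sensitivities and of a single-target adjoint bring no asymptotic gain in the worst case.

Several ingredients come from elsewhere. An adjoint loaded by the observed sensitivities, at one optimum, was used by Becker and Vexler [4] for finite element error estimation. Perturbing an operator outside the explored subspace is standard in information-based complexity [16]. The sharp widths of classes of holomorphic functions are due to Zakharyuta and Nivoche [17]. We use the version of Bandtlow and Nivoche [3], and borrow their idea of counting dimensions with Bergman kernels. The main new step is a sharp lower bound for *products* of approximation errors. It shows that nothing is gained by resolving the state better in one part of $\mathcal P$ and the adjoints better in another.

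Sect. 2 contains the setting and the main theorems. We estimate the error on the optimal solution in Sect. 3, construct the RB method in Sect. 4, and prove the lower bounds in Sect. 5.

## 2 Problem setting

### 2.1 The class of problems

Let $d\ge2$ and let $\mathcal P\subset\mathbb R^d$ be compact and convex, with nonempty interior. Let $X$ and $Z$ be real, separable, infinite-dimensional Hilbert spaces; the upper bounds also hold in finite dimension. We assume

$$a(u,v;\mu)=a_0(u,v)+\sum_{q=1}^d\mu_qa_q(u,v),\qquad f(v;\mu)=f_0(v)+\sum_{q=1}^d\mu_qf_q(v),$$

where $a_0$ is symmetric, continuous and coercive. We use $a_0$ as the inner product of $X$, and extend all forms bilinearly to the complexification $X_{\mathbb C}$.

Fix $0<\sigma\le1/4$ and a compact convex set $W\subset\mathbb C^d$. We require that $W$ be invariant under conjugation, contain a real cube $[-r_0,r_0]^d$ with $r_0>0$, and satisfy

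$$\alpha:=\min\{1+\operatorname{Re}\mu\cdot\xi:\ \mu\in\mathcal P,\ \xi\in W\}>0,\qquad\mu\cdot\xi=\textstyle\sum_q\mu_q\xi_q .$$

The class $\mathcal K$ consists of all problems such that:

- **(A1)** $(a_1(v,\bar v),\dots,a_d(v,\bar v))\in W$ for every unit vector $v\in X_{\mathbb C}$;
- **(A2)** $\|f_q\|\le1$ for $0\le q\le d$, and $\|C\|\le1$;
- **(A3)** $F(\mu):=Cu(\mu)$ satisfies $\|F(\mu)-F(\nu)\|\ge\sigma|\mu-\nu|$ on $\mathcal P$.

A set $W\subset\mathbb R^d$ gives a class of symmetric problems. For instance, (A1) holds for diffusion in $H_0^1$ with coefficient $1+\mu\cdot\psi(x)$, where $\psi$ takes values in $W$.

The open set

$$D=\{\zeta\in\mathbb C^d:\ 1+\zeta\cdot\xi\ne0\ \ \forall\xi\in W\}$$

contains $\mathcal P$ and is star-shaped about $0$. It is pseudoconvex, its complement being a union of hyperplanes. By (A1),

$$|a(v,\bar v;\zeta)|\ge\min_{\xi\in W}|1+\zeta\cdot\xi|\,\|v\|^2.$$

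Hence $u$ and all its Galerkin approximations are holomorphic on $D$ and bounded on compact subsets, uniformly over $\mathcal K$. On $\mathcal P$, the form $a$ has coercivity constant at least $\alpha$ and a uniform continuity constant $M$. There is also a uniform $\kappa\ge1$ with

$$\|F(\nu)-F(\mu)-F'(\mu)(\nu-\mu)\|\le\tfrac\kappa2|\nu-\mu|^2\qquad\forall\mu,\nu\in\mathcal P.\tag{2}$$

Put $\rho_0=\sigma^2/(4\kappa)$. Given $\varepsilon\in(0,1)$ and $\theta\in[0,\infty]$, a target is *admissible* if

$$\operatorname{dist}(z_d,F(\mathcal P))\le\rho:=\rho_0\varepsilon^\theta .$$

For $\theta=\infty$ these are the attainable targets. An admissible target has a unique global minimizer $\hat\mu$, see Sect. 3.

### 2.2 Offline stages

A method knows the class, $\varepsilon$, $\theta$, the functionals $f_q$ and the operator $C$. It learns about $a_0,\dots,a_d$ through *solves*. In a solve it chooses $\mu\in D\cap\mathbb R^d$ and any $\ell\in X^*$. It receives the solution $v$ of

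$$a(v,\cdot\,;\mu)=\ell\qquad\text{or}\qquad a(\cdot\,,v;\mu)=\ell,$$

together with the functionals $a_q(v,\cdot)$ and $a_q(\cdot,v)$ for $0\le q\le d$. Asking for these functionals at any other vector $v$ also counts as one solve. Each choice may depend deterministically on all previous answers.

The online stage is an arbitrary function of this information and of $z_d$. It makes no solves, and its arithmetic is not counted.

Let $N_\theta(\varepsilon)$ be the least number of solves with which some method returns $\hat\mu$ within $\varepsilon$, for every problem in $\mathcal K$ and every admissible target.

The usual adjoint $p(\mu;z)$ solves $a(v,p;\mu)=(Cv,F(\mu)-z)_Z$ for all $v$. Fix any $z_0\in Z$, independent of $\varepsilon$. A *snapshot stage* is one whose vectors $v$ all lie in the closed span of $\{u(\mu),\,p(\mu;z_0):\mu\in\mathcal P\}$. This span contains the sensitivities of all orders, hence the three kinds of snapshots used in [15]. Auxiliary solves for residual norms are allowed in general methods, but fall outside this definition. We write $N^{snap}_\theta(\varepsilon)$ for the least number of solves among snapshot stages.

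### 2.3 Main results

We abbreviate plurisubharmonic to psh. With $dd^c=2i\partial\bar\partial$, set $\mathrm{MA}(\psi)=(dd^c\psi)^d/((2\pi)^dd!)$ and

$$\gamma(\Omega)=\sup\Big\{\int_{\mathcal P}\mathrm{MA}(\psi):\ \psi\text{ psh on }\Omega,\ -1\le\psi\le0\Big\},\qquad\Gamma=\inf_\Omega\gamma(\Omega).$$

The infimum is over hyperconvex domains with $\mathcal P\subset\Omega\Subset D$. Such domains exhaust $D$, so $\Gamma<\infty$. Moreover $D\subset S^d$, where $S=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1/r_0\}$. Since $S^d$ is biholomorphic to a polydisc and $\mathcal P$ is not pluripolar, $\Gamma\ge\gamma(S^d)>0$.

For example, take $W=\{\sum|\xi_q|\le1\}$ and $\mathcal P=[-s,s]^d$ with $s<1$. The product formula of [6] gives $\Gamma=1/(d!\log^dR)$, where the unit disc minus $[-s,s]$ is conformal to the annulus $1<|w|<R$.

**Theorem 2.1.** *For the class $\mathcal K$, the methods of Sect. 2.2 and every $\theta\in[0,\infty]$,*

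$$\lim_{\varepsilon\to0}\frac{N_\theta(\varepsilon)}{\log^d(1/\varepsilon)}=\Gamma\,\big[(1-\tau)^d+d\,\tau^d\big],\qquad\tau=\min\{\theta,\tau_d\},\quad\tau_d=\frac1{1+d^{1/(d-1)}}.$$

*In particular, for attainable targets, and whenever $\theta\ge\tau_d$, the limit is $K_d\Gamma$ with $K_d=(1+d^{-1/(d-1)})^{1-d}$.*

**Theorem 2.2.** *In the same setting, for every $\theta\in[0,\infty]$ and every fixed $z_0\in Z$,*

$$\lim_{\varepsilon\to0}\frac{N^{snap}_\theta(\varepsilon)}{\log^d(1/\varepsilon)}=\Gamma .$$

The number $\tau_d<1/2$ minimizes the convex function $(1-\tau)^d+d\tau^d$ on $[0,1]$. Table 1 reports some values; as $d\to\infty$, $K_d\sim2^{1-d}\sqrt d$.

| $d$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| threshold $\tau_d$ | 0.333 | 0.366 | 0.386 | 0.426 |
| relative cost $K_d$ | 0.667 | 0.402 | 0.231 | 0.020 |
| ratio of sample sizes $d^{d/(d-1)}$ | 4 | 5.20 | 6.35 | 10.77 |

Table 1: Asymptotic constants. The last row compares the state and adjoint samplings of Algorithm 1 for $\tau=\tau_d$.

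Below, $c$ denotes constants independent of $\varepsilon$, of the method and of the problem in $\mathcal K$.

## 3 Error estimation for the optimal solution

Define the *tangential adjoints* $p_1,\dots,p_d$ by

$$a(v,p_i(\mu);\mu)=(Cv,C\partial_iu(\mu))_Z\qquad\forall v\in X.\tag{3}$$

They involve no target. The adjoint of the attainable target $F(\nu)$ vanishes at its optimum $\nu$, and $p_i(\nu)$ is its $i$-th derivative there. Like $u$, the $p_i$ are holomorphic on $D$ and locally bounded, uniformly over $\mathcal K$.

Let $X_n\subset X$ be a closed subspace, $u_n$ the Galerkin solution in $X_n$, $e=u-u_n$, and $J_n=\frac12\|Cu_n-z_d\|^2$. Set

$$\|\nabla e\|^2=\sum_i\|\partial_ie\|^2,\qquad e_p^2=\sum_i\operatorname{dist}(p_i,X_n)^2.$$

**Proposition 3.1.** *Consider a problem in $\mathcal K$. Let $\nu\in\mathcal P$ satisfy $\nabla J_n(\nu)\cdot(\mu-\nu)\ge0$ for all $\mu\in\mathcal P$, and put $\varrho=\sqrt{2J_n(\nu)}+\|e(\nu)\|$. If $\kappa\varrho<\sigma^2$, every global minimizer $\hat\mu$ of $J$ satisfies*

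$$|\hat\mu-\nu|\le\frac{M\|e(\nu)\|\,e_p(\nu)+\sqrt{2J_n(\nu)}\,\|\nabla e(\nu)\|}{\sigma^2-\kappa\varrho}.\tag{4}$$

*Proof.* Let $h=\nu-\hat\mu$, $\hat r=F(\hat\mu)-z_d$ and $r=F(\nu)-z_d$. Then $\|\hat r\|\le\|r\|\le\varrho$. By (A3) and (2),

$$\sigma^2|h|^2\le(r-\hat r,F(\nu)-F(\hat\mu))\le(r,F'(\nu)h)-(\hat r,F'(\hat\mu)h)+\kappa\varrho|h|^2,$$

and $(\hat r,F'(\hat\mu)h)\ge0$ by optimality.

Write $r=r_n+Ce(\nu)$, where $\|r_n\|=\sqrt{2J_n(\nu)}$. The hypothesis on $\nu$ gives $(r_n,Cu_n'(\nu)h)\le0$, so

$$(r_n,F'(\nu)h)\le\|r_n\|\,\|\nabla e(\nu)\|\,|h|.$$

By (3) and Galerkin orthogonality, for any $v_i\in X_n$,

$$(Ce(\nu),F'(\nu)h)=\sum_ih_i\,a(e(\nu),p_i(\nu)-v_i;\nu).$$

This is at most $M\|e(\nu)\|e_p(\nu)|h|$, and (4) follows. □

Taking $X_n=X$ proves that $\hat\mu$ is unique for admissible targets.

**Remark 3.1.** Given $\sigma$ and $\kappa$, the estimate has an a posteriori form. Let $r_u$ be the state residual, and put

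$$\Delta^u=\|r_u\|/\alpha,\qquad\Delta^\nabla_i=(\|\partial_ir_u\|+\|a_i\|\Delta^u)/\alpha .$$

These bound $\|e\|$ and $\|\partial_ie\|$. Let $\alpha\Delta^p_i$ be the residual norm of the Galerkin solution of (3), with $\partial_iu_n$ in the load. Then $|(Ce,C\partial_iu)|\le\Delta^u(\alpha\Delta_i^p+\Delta_i^\nabla)$. With $\bar\varrho=\sqrt{2J_n}+\Delta^u<\sigma^2/\kappa$, all evaluated at $\nu$, the same proof gives

$$|\hat\mu-\nu|\le\frac{\alpha\Delta^u|\Delta^p|+\bar\varrho\,|\Delta^\nabla|}{\sigma^2-\kappa\bar\varrho}.$$

## 4 Reduced basis method for varying targets

### 4.1 Sampling and sensitivities

We use [3, Theorem 1.1(ii)] in the following form. Let $\Omega\supset\mathcal P$ be a bounded hyperconvex domain and $\gamma'>\gamma(\Omega)$. For all large $n$, some subspace of $C(\mathcal P)$ of dimension at most $n$ approximates the unit ball of $H^\infty(\Omega)$ within $\exp(-(n/\gamma')^{1/d})$.

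**Lemma 4.1.** *Let $\Gamma'>\Gamma$. For large $n$ there are a set $S_n\subset\mathcal P$ of at most $n$ points and functions $\ell_s:\mathcal P\to[-1,1]$ such that, for every problem in $\mathcal K$ and $g\in\{u,p_1,\dots,p_d\}$,*

$$\max_{\mu\in\mathcal P}\Big\|g(\mu)-\sum_{s\in S_n}\ell_s(\mu)g(s)\Big\|\le c\exp\big(-(n/\Gamma')^{1/d}\big).$$

*Proof.* Choose $\Omega\Subset D$ and $\gamma'$ with $\gamma(\Omega)<\gamma'<\Gamma'$, and take the subspace above. Let $S_n$ maximize the modulus of its interpolation determinant. By Cramer's rule the Lagrange functions have modulus at most $1$. Interpolation therefore loses at most a factor $n+1$, which is absorbed because $\gamma'<\Gamma'$. Apply this to $(g(\cdot),v)$ for unit vectors $v\in X$, and take real parts. □

**Lemma 4.2.** *If a Galerkin error satisfies $\max_{\mathcal P}\|e\|\le\delta\le1/2$, then $\max_{\mathcal P}\|\nabla e\|\le c\,\delta\log^2(1/\delta)$.*

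*Proof.* For $\mu,\nu\in\mathcal P$ and a unit vector $v$, the function $t\mapsto(e(\mu+t(\nu-\mu)),v)$ is holomorphic and uniformly bounded in a fixed ellipse around $[0,1]$. Its Chebyshev truncation of degree $O(\log(1/\delta))$ approximates it in $C^1[0,1]$ within $\delta$. Markov's inequality then gives $\|e'(\mu)(\nu-\mu)\|\le c\delta\log^2(1/\delta)$. Since $\mathcal P$ contains a ball, differences of the vectors $\nu-\mu$ fill a fixed ball about $0$. □

### 4.2 RB space construction

---

**Algorithm 1** Offline stage / state and tangential adjoints, two samplings

**Require:** $\varepsilon$, $\ \Gamma'>\Gamma$, $\ \eta>0$, $\ 0\le\tau\le\min\{\theta,1/2\}$

1. Set $L=\log(1/\varepsilon)$, $\ n_u=\lceil\Gamma'((1-\tau+\eta)L)^d\rceil$, $\ n_p=\lceil\Gamma'((\tau+\eta)L)^d\rceil$.
2. Compute $u(s)$ for $s\in S_{n_u}$. Let $u^0$ be the Galerkin solution in their span.
3. If $\tau>0$, solve $a(\cdot,\tilde p_{i,s};s)=(C\,\cdot\,,C\partial_iu^0(s))_Z$ for $s\in S_{n_p}$ and $1\le i\le d$.
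4. Let $X_n$ be the span of all computed vectors.

**Online:** return a global minimizer $\nu$ of $J_n$ on $\mathcal P$.

---

No high-fidelity sensitivity is computed, so the number of solves is at most $n_u+dn_p$.

**Proposition 4.3.** *For small $\varepsilon$, Algorithm 1 gives $|\hat\mu-\nu|\le\varepsilon$ for every problem in $\mathcal K$ and every admissible target.*

*Proof.* Céa's lemma and Lemmas 4.1 and 4.2 give, on $\mathcal P$,

$$\|e\|\le c\,\varepsilon^{1-\tau+\eta},\qquad\|\nabla e\|\le cL^2\varepsilon^{1-\tau+\eta},$$

and the same bounds for $u-u^0$. If $\tau>0$, it follows that $\|p_i(s)-\tilde p_{i,s}\|\le cL^2\varepsilon^{1-\tau+\eta}$. By Lemma 4.1 and $\tau\le1/2$,

$$e_p\le c\,\varepsilon^{\tau+\eta}+c\,n_pL^2\varepsilon^{1-\tau+\eta}\le c\,\varepsilon^\tau .$$

For $\tau=0$ the bound $e_p\le c$ is immediate.

Next, $\sqrt{2J_n(\nu)}\le\sqrt{2J_n(\hat\mu)}\le\rho+c\varepsilon^{1-\tau+\eta}\le c\varepsilon^\tau$. Also $\kappa\varrho\le\sigma^2/2$ for small $\varepsilon$. Now (4) gives $|\hat\mu-\nu|\le cL^2\varepsilon^{1+\eta}\le\varepsilon$. □

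Letting $\Gamma'\downarrow\Gamma$ and $\eta\downarrow0$ proves the upper bound in Theorem 2.1. The choice $\tau=0$ is a snapshot stage, and proves the upper bound in Theorem 2.2.

## 5 Lower bounds on the offline cost

We first show that a successful method must make certain products of distances small. We then translate this into a statement about holomorphic functions and count dimensions.

### 5.1 A reference problem and its perturbations

Let $m$ be normalized Lebesgue measure on $W$ within its real linear span. The space

$$H=\{v\in L^2(m):\ v(\bar\xi)=\overline{v(\xi)}\},\qquad(v,w)=\int v\bar w\,dm,$$

is a real Hilbert space with complexification $L^2(m)$. It contains $k_\mu(\xi)=(1+\mu\cdot\xi)^{-1}$ for $\mu\in\mathcal P$.

Identify $X$ with $H^{d+1}\oplus\mathbb R^d\oplus\ell^2$, with elements $v=(v_0,\dots,v_d,x,x')$, and $Z$ with $\mathbb R^d\oplus\ell^2$. Let $a_0$ be the natural inner product, to which all norms in this section refer. Set

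$$a_q(v,w)=(\xi_qv_0,w_0)+\sum_{i=1}^d(v_i,\xi_qw_i),\qquad f(v;\mu)=(v_0,1)+\mu\cdot x,$$

$$Cv=\tfrac12\big(((v_i,1)+x_i)_{i=1}^d,\ x'\big).$$

Then $u(\mu)=(k_\mu,0,\dots,0,\mu,0)$ and $F(\mu)=\frac12(\mu,0)$. The vector in (A1) is an average of points of $W$, their conjugates and $0$. Hence this problem lies in $\mathcal K$.

For $y=(y_0,\dots,y_d,0,y')$, replace $a_0$ by $a_0+(\cdot,y)(\cdot,y)$ and keep all other data. Let $A(\mu)$ be the operator of the reference problem. The Sherman–Morrison formula gives the new observation map

$$F^y(\mu)=\tfrac12\big(\mu-\beta(\mu)b(\mu),\ -\beta(\mu)y'\big),\tag{5}$$

where

$$b_j(\mu)=(k_\mu,y_j),\qquad b=(b_1,\dots,b_d),\qquad\beta=\frac{b_0}{1+(A(\mu)^{-1}y,y)} .$$

For $\|y\|\le1$ the denominator lies in $[1,1+1/\alpha]$, and $b_j$, $\beta$ have $C^2(\mathcal P)$ norms at most $c\|y\|$. Fix $t_0\in(0,1]$ so small that $\beta b$ is $\frac12$-Lipschitz whenever $\|y\|\le t_0$. Then (A3) holds for $F^y$. Conditions (A1) and (A2) persist, because the norm has increased and $W$ is convex and contains $0$. So the perturbed problem lies in $\mathcal K$.

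### 5.2 What an offline stage must resolve

Run a method of accuracy $\varepsilon$ with $N$ solves on the reference problem. Suppose that $\|y\|\le t_0$ and that $y$ is orthogonal to all computed vectors. By induction, each solve has the same answer for the perturbed problem. The online stages therefore coincide, and so

$$\text{a target admissible for both problems has minimizers at most }2\varepsilon\text{ apart.}\tag{6}$$

Let $k^j_\mu\in H^{d+1}$ have $k_\mu$ in position $j$ and zeros elsewhere, and fix $\mu_*\in\mathcal P$. Let $V\subset H^{d+1}$ be spanned by $k^0_{\mu_*}$ and the $H^{d+1}$ components of the computed vectors, so that $\dim V\le N+1$. With $Y=H^{d+1}\ominus V$, set

$$E_j(\mu)=\operatorname{dist}(k^j_\mu,V)=\sup\{|b_j(\mu)|:\ y\in Y,\ \|y\|\le1\}.$$

**Proposition 5.1.** *For small $\varepsilon$:*

1. *$E_0E_i\le c\varepsilon$ on $\mathcal P$, for $1\le i\le d$;*
2. *if $\theta<1/2$, then $E_0\le c\varepsilon^{1-\theta}$ on $\mathcal P$;*
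3. *for a snapshot stage, $|Q|E_0\le c\varepsilon$ on $\mathcal P$, where $Q\not\equiv0$ is holomorphic on $D$ and independent of $\varepsilon$.*

*Proof.* Let $\mathcal P_\varepsilon$ be the set of points whose closed $3\varepsilon$-ball lies in $\mathcal P$. By convexity, every point of $\mathcal P$ is within $c\varepsilon$ of $\mathcal P_\varepsilon$.

*Part 1.* Take $y\in Y$ with $\|y\|\le t_0$, and $\mu\in\mathcal P_\varepsilon$. Suppose that $|\beta b|(\mu)\le3\varepsilon$. By (5), the target $F^y(\mu)=F(\mu-\beta b)$ is attainable for both problems, so (6) gives $|\beta b|(\mu)\le2\varepsilon$.

Along $sy$, $0\le s\le1$, this quantity is continuous, starts at $0$ and avoids $(2\varepsilon,3\varepsilon]$. It is therefore at most $2\varepsilon$ in all cases. By Lipschitz continuity and homogeneity,

$$|b_0b_i|\le c\,\varepsilon\|y\|^2\quad\text{on }\mathcal P,\qquad\forall y\in Y.\tag{7}$$

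If $E_0E_i(\mu)\neq0$, project $k_\mu^0$ and $\pm k_\mu^i$ onto $Y$, choosing the sign so that their angle is at most $\pi/2$. Their unit bisector $y$ satisfies $|b_0b_i|(\mu)\ge\frac12E_0E_i(\mu)$, which proves the claim.

*Part 2.* Put $t=t_0/2$. Take $y^1\in Y$ of norm $t$, and a vector $w$ of norm $t$ in the $\ell^2$ block, orthogonal to all computed vectors. Consider $y=sy^1+w$ for $0\le s\le1$. Fix $c_1>0$ so small that

$$\max_{\mathcal P}|\beta|\le c_1\rho\tag{8}$$

implies $|\beta b|+t|\beta|\le\rho/2$.

Assume (8) and let $\nu\in\mathcal P_\varepsilon$. The target $z_d=\frac12(\nu,\rho w/t)$ is admissible for both problems, and its reference minimizer is $\nu$. The perturbed cost is

$$\tfrac18\big(|\mu-\beta b-\nu|^2+(t\beta+\rho)^2\big).$$

By (6), its minimizer $\mu$ is within $2\varepsilon$ of $\nu$, hence interior to $\mathcal P$. At this point

$$\big(I-(\beta b)'\big)^T(\mu-\beta b-\nu)+t(t\beta+\rho)\nabla\beta=0 .$$

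The $b_j$ depend only on $sy^1$, so (7) gives $|\beta b|\le c\varepsilon$. Since $t\beta+\rho\ge\rho/2$, we obtain $|\nabla\beta(\mu)|\le c\varepsilon/\rho$.

These points $\mu$ are $c\varepsilon$-dense in $\mathcal P$, and $\nabla\beta$ is uniformly Lipschitz. As $\rho\le1$, the bound extends to $\mathcal P$. Because $\beta(\mu_*)=0$, we have shown that (8) implies

$$\max_{\mathcal P}|\beta|\le c_2\varepsilon/\rho .$$

For $\theta<1/2$ and small $\varepsilon$ we have $c_2\varepsilon/\rho<c_1\rho$. Since $\beta=0$ at $s=0$, continuity in $s$ shows that the last bound holds at $s=1$. As $y^1$ was arbitrary, $E_0\le c\varepsilon/\rho$.

*Part 3.* Write $z_0=\frac12(\nu,z')$ with $\nu\in\mathbb R^d$. The $H^{d+1}$ component of $p(\mu;z_0)$ is $\frac14\sum_{i\ge1}(\mu_i-\nu_i)k^i_\mu$.

Choose a smooth, nonzero, conjugation-invariant $\chi\ge0$ with compact support in the relative interior of $W$. The function $G(\mu)=\int k_\mu^2\chi\,dm$ is holomorphic on $D$, and $G(0)>0$. On the real span of $W$, let $\mathcal D_i$ be differentiation along the $i$-th real coordinate vector, and let $\mathcal R$ be the Euler operator. Then

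$$\mathcal D_ik_\mu=-\mu_ik_\mu^2,\qquad k_\mu+\mathcal Rk_\mu=k_\mu^2 .$$

Integration by parts gives $(k_\mu,h_i)=(\mu_i-\nu_i)G(\mu)$, where

$$h_i=\mathcal D_i\chi-\nu_i\big(\chi-\operatorname{div}(\xi\chi)\big)\in H.$$

Thus $y=(0,h_2,-h_1,0,\dots,0)$ is orthogonal to every $u(\mu)$ and every $p(\mu;z_0)$, and so lies in $Y$. It follows that $E_1\ge|Q|$ with $Q=(\mu_2-\nu_2)G/\|y\|$. Part 1 concludes the proof. □

### 5.3 Passage to holomorphic functions

We use the Martineau–Aizenberg theorem [1, Chapter 3]. Let $U\subset\mathbb C^d$ be bounded, open and convex, with $0\in U$, and let $U^*=\{\zeta:1+\zeta\cdot\xi\neq0\ \forall\xi\in U\}$, a compact set. Then $\Lambda\mapsto(\zeta\mapsto\Lambda(k_\zeta))$ is a topological isomorphism from the dual of $\mathcal O(U)$ onto the space of germs of holomorphic functions on $U^*$.

Let $A^2(\Omega)$ denote the space of square-integrable holomorphic functions on $\Omega$.

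**Lemma 5.2.** *For every $\eta>0$ there are a hyperconvex domain $\mathcal P\subset\Omega\Subset D$ and linear maps $T_L:A^2(\Omega)\to L^2(m)$, $L\in\mathbb N$, such that*

$$\|T_L\|\le c_\eta e^{\eta L},\qquad\Big|g(\mu)-\int k_\mu\,T_Lg\,dm\Big|\le c_\eta e^{(\eta-1)L}\|g\|\quad\forall\mu\in\mathcal P.$$

*Proof.* For $\mu\in\mathcal P$ and $\xi$ in a small neighbourhood $U_1$ of $W$, the values $1+\mu\cdot\xi$ lie in a compact subset of the right half-plane. A truncated geometric series about a large positive number gives polynomials $P_\mu$ of degree at most $c_0L$ with $|k_\mu-P_\mu|\le ce^{-L}$ on $U_1$. Here $c_0$ does not depend on $\eta$.

We claim that some convex open set $U$, with $W\subset U\subset U_1$, satisfies

$$\sup_U|P|\le c_\eta e^{\eta L}\|P\|_{L^2(m)}\qquad\text{whenever }\deg P\le c_0L.\tag{9}$$

Markov's inequality on the convex body $W$ shows that $|P|$ exceeds half its maximum on a set of measure at least $cL^{-4d}$. Hence $\max_W|P|\le cL^{2d}\|P\|_{L^2(m)}$.

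For $0<t<1/2$, every point of $(1-t)W$ is the centre of a translate of $[-tr_0,tr_0]^d$ contained in $W$. Bernstein's ellipse inequality in each variable gives $|P|\le e^{\eta L/3}\max_W|P|$ on the $\delta$-neighbourhood $U_0$ of $(1-t)W$, for all sufficiently small $\delta$, depending on $t$ and $\eta$. Passing from $U_0$ to $U=U_0/(1-t)$ costs a factor $e^{c\sqrt tL}$, by Chebyshev's inequality along rays from $0$. Choosing first $t$ and then $\delta$ small proves (9).

We have $\mathcal P\subset U^*\subset D$. Choose a hyperconvex domain with $U^*\subset\Omega\Subset D$. The Martineau–Aizenberg theorem gives functionals $\Lambda_g$, linear in $g\in A^2(\Omega)$, with $\Lambda_g(k_\mu)=g(\mu)$. The unit ball is mapped to a bounded, hence equicontinuous, set. Therefore

$$|\Lambda_g(h)|\le c_\eta\|g\|\sup_U|h| .$$

Let $T_Lg$ be the element of least norm with $\int P\,T_Lg\,dm=\Lambda_g(P)$ for all $P$ of degree at most $c_0L$. The first assertion follows from (9). The second follows by writing the difference as $\Lambda_g(k_\mu-P_\mu)-\int(k_\mu-P_\mu)T_Lg\,dm$. □

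### 5.4 A dimension count for products of errors

Let $\Omega\supset\mathcal P$ be a bounded hyperconvex domain. Let $\mathcal E_0$ be the convex cone of bounded psh functions on $\Omega$ with boundary limit $0$ and finite Monge–Ampère mass. Write $[\psi]=(\int_\Omega\mathrm{MA}(\psi))^{1/d}$. We use the following known results.

- **(P1)** A locally uniformly bounded sequence of psh functions has a subsequence converging in $L^1_{loc}$ to a psh function. If $\phi_L\to\phi$ in this way, then $\limsup\phi_L=\phi$ outside a pluripolar set. Moreover, $\limsup\sup_K(\phi_L-h)\le\sup_K(\phi-h)$ for $K$ compact and $h$ continuous [5, 11].
- **(P2)** The regularized relative extremal function $\omega$ of $\mathcal P$ in $\Omega$ lies in $\mathcal E_0$, and $[\omega]^d=\gamma(\Omega)$. It majorizes every nonpositive psh function that is at most $-1$ on $\mathcal P$ outside a pluripolar set [5, 14].
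- **(P3)** The maximum of an element of $\mathcal E_0$ and a nonpositive psh function lies in $\mathcal E_0$. Each element of $\mathcal E_0$ is a decreasing limit of continuous ones. In $\mathcal E_0$, $\psi\le\psi'$ implies $[\psi]\ge[\psi']$. Mixed Monge–Ampère masses are at most the geometric mean of the pure ones [7, Corollary 5.6], which by binomial expansion gives $[\psi+\psi']\le[\psi]+[\psi']$. See [7].
- **(P4)** Let $\varphi$ be bounded, smooth and strictly psh on $\Omega$, and let $B_L$ be the diagonal of the Bergman kernel for the weight $e^{-2L\varphi}$. Then $L^{-d}B_Le^{-2L\varphi}$ converges pointwise to the density of $\mathrm{MA}(\varphi)$; see [10] and [3, Theorem 2.3].

For a closed subspace $\mathcal M\subset A^2(\Omega)^{d+1}$ of finite codimension, set

$$\Phi_j(\zeta)=\sup\{|g_j(\zeta)|:\ g=(g_0,\dots,g_d)\in\mathcal M,\ \|g\|\le1\}.$$

**Proposition 5.3.** *Let $0\le\lambda_0\le\lambda$, and let such subspaces $\mathcal M_L$ be given along a sequence of integers $L\to\infty$. Suppose that, pointwise on $\mathcal P$ outside a pluripolar set,*

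$$\limsup\tfrac1L\log(\Phi_0\Phi_i)\le-\lambda\quad(1\le i\le d),\qquad\limsup\tfrac1L\log\Phi_0\le-\lambda_0 .$$

*Then*

$$\liminf\frac{\operatorname{codim}\mathcal M_L}{L^d}\ge\gamma(\Omega)\min_{\lambda_0\le s\le\lambda}\big[s^d+d(\lambda-s)^d\big].$$

*Proof.* Pass to a subsequence realizing the lower limit.

*Step 1: limiting error profiles.* Each $\Phi_j$ is the norm of a holomorphic map into $\mathcal M_L^*$, and is locally bounded uniformly in $L$. So the functions $\phi_{j,L}=\max\{L^{-1}\log\Phi_j,-\lambda\}$ are psh. By (P1) we may assume that they converge to psh functions $\phi_j$ with values in $[-\lambda,0]$.

On $\mathcal P$, outside a pluripolar set, the hypotheses give $\limsup(\phi_{0,L}+\phi_{i,L})\le-\lambda$ and $\limsup\phi_{0,L}\le-\lambda_0$. By (P1) and (P2), $\phi_0+\phi_i\le\lambda\omega$ and $\phi_0\le\lambda_0\omega$. The functions $\psi_j=\max\{\phi_j,\lambda\omega\}\in\mathcal E_0$ then satisfy

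$$\psi_0+\psi_i\le\lambda\omega,\qquad\lambda\omega\le\psi_0\le\lambda_0\omega .$$

By (P3), $s=[\psi_0]/[\omega]$ lies in $[\lambda_0,\lambda]$, and $[\psi_i]\ge(\lambda-s)[\omega]$. Hence

$$\sum_{j=0}^d[\psi_j]^d\ge\gamma(\Omega)\big[s^d+d(\lambda-s)^d\big].\tag{10}$$

*Step 2: smoothing.* Fix $\delta>0$. For each $j$ with $\psi_j\not\equiv0$, we find an open set $O_j\Subset\Omega$ and a bounded, smooth, strictly psh function $\varphi_j\le0$ such that

$$\varphi_j>\psi_j\ \text{ on }\overline{O_j},\qquad\int_{O_j}\mathrm{MA}(\varphi_j)>[\psi_j]^d-\delta.\tag{11}$$

Choose $O_j$ so that the mass inequality holds for $\psi_j$. The mass of an open set is lower semicontinuous under decreasing and under uniform limits of bounded psh functions [5]. So the inequality also holds for some continuous $\chi\in\mathcal E_0$ with $\chi\ge\psi_j$ and $\chi\not\equiv0$.

By the maximum principle $\chi<0$. Thus $(1-t)\chi$ satisfies both parts of (11) for small $t>0$. Add a small positive multiple of $|\zeta|^2-R^2$, where $R>\sup_\Omega|\zeta|$. Richberg's theorem [20] approximates the resulting continuous strictly psh function uniformly by smooth strictly psh ones, and this gives $\varphi_j$. If $\psi_j\equiv0$, set $\varphi_j=0$ and $O_j=\emptyset$.

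*Step 3: counting.* Give $A^2(\Omega)^{d+1}$ the equivalent norm

$$\|g\|_L^2=\sum_j\int_\Omega|g_j|^2e^{-2L\varphi_j}\ \ge\ \|g\|^2.$$

Let $g^1,\dots,g^n$, with $n=\operatorname{codim}\mathcal M_L$, be an orthonormal basis of the orthogonal complement of $\mathcal M_L$ in this norm. The Bergman kernel $B_{j,L}(\zeta)$ is the squared norm of the functional $g\mapsto g_j(\zeta)$. Splitting this functional between $\mathcal M_L$ and its complement gives

$$B_{j,L}\le\Phi_j^2+\sum_{l=1}^n|g^l_j|^2 .$$

Multiply by $e^{-2L\varphi_j}$, integrate over $O_j$ and sum over $j$:

$$\sum_j\int_{O_j}B_{j,L}\,e^{-2L\varphi_j}\le n+\sum_j\int_{O_j}e^{2L(\phi_{j,L}-\varphi_j)} .$$

The upper semicontinuous function $\phi_j-\varphi_j$ has a negative maximum on $\overline{O_j}$. By (P1), the last sum tends to zero. By (P4), Fatou's lemma and (11),

$$\liminf\frac n{L^d}\ge\sum_j[\psi_j]^d-(d+1)\delta .$$

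Let $\delta\to0$ and use (10). □

### 5.5 Proof of Theorems 2.1 and 2.2

Only the lower bounds remain. Take successful methods with $N$ solves along a sequence $\varepsilon\to0$, and put $L=\lfloor\log(1/\varepsilon)\rfloor$. Fix $0<\eta<1/4$, and take $\Omega$ and $T_L$ from Lemma 5.2. With $V$ as in Sect. 5.2, define

$$\mathcal M_L=\Big\{g\in A^2(\Omega)^{d+1}:\ \sum_{j=0}^d\int v_j\,T_Lg_j\,dm=0\quad\forall v\in V\Big\}.$$

Its complex codimension is at most $N+1$. For $g\in\mathcal M_L$, the integral $\int k_\mu T_Lg_j\,dm$ pairs $k^j_\mu$ with $(T_Lg_0,\dots,T_Lg_d)$. This pairing is unchanged if an element of $V$ is subtracted from $k_\mu^j$. Lemma 5.2 therefore gives

$$\Phi_j\le c_\eta e^{\eta L}(E_j+e^{-L})\quad\text{on }\mathcal P .$$

The $E_j$ are uniformly bounded. By Proposition 5.1, the hypotheses of Proposition 5.3 hold with $\lambda=1-2\eta$ and

- $\lambda_0=0$, if $\theta\ge1/2$;
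- $\lambda_0=\lambda-\theta$, if $\theta<1/2$;
- $\lambda_0=\lambda$ for snapshot stages, since the zero set of $Q$ is pluripolar.

Use $\gamma(\Omega)\ge\Gamma$ and let $\eta\to0$. For general methods, since $\tau_d<1/2$, the first two cases both yield

$$\liminf\frac N{L^d}\ge\Gamma\big[(1-\tau)^d+d\tau^d\big],\qquad\tau=\min\{\theta,\tau_d\}.$$

For snapshot stages the lower bound is $\Gamma$. Together with Sect. 4.2, this proves both theorems. □

## 6 Conclusions

For the class $\mathcal K$ and attainable targets, the asymptotically best reusable offline stage combines the two approaches compared in [15]. It solves adjoint problems whose loads are the reduced sensitivities, on a coarser sampling than the state. For three and four parameters, the asymptotic cost is about 40% and 23% of that of the best snapshot stage. The full gain persists for targets within distance of order $\varepsilon^{\tau_d}$ of the attainable set, and vanishes at the fixed distance $\rho_0$.

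These are worst-case results for deterministic methods in exact arithmetic, with $d$ fixed and $\varepsilon\to0$. The lower bounds use nonlocal rank-one perturbations, so a particular differential operator may need fewer solves. Our sample sets are chosen a priori by an extremal property. We have not analysed their greedy selection or tested the method numerically.
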